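# The Number of Simulations Needed for Consistent Model Choice with the Jensen–Shannon Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The JSD-Razor of Corander, Remes and Koski scores a simulator-based model for categorical data by its penalized minimum Jensen–Shannon divergence from the data. Its consistency theorem concerns exact scores, which cannot be computed from finitely many simulations. We prove strong consistency for a rule that only calls the simulator and asymptotically minimizes the same scores, and we determine how many calls any such rule needs. With $n$ observations from one of the models, the threshold is $n\ln\ln n/(\Delta\ln n)$ calls in total, where $\Delta$ is the smallest gap between model dimensions. The constant is sharp among all adaptive procedures. When the data may come from outside the models, we show that the original consistency statement needs an additional hypothesis. Under it, the threshold for simulators of smoothness $\beta>2$ has order $(n/\ln n)^{\beta/(\beta-1)}\ln\ln n$.

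## 1. Introduction

A simulator-based model can be sampled from, but its probabilities cannot be evaluated. Choosing between such models therefore consumes two resources, observations and simulations. Corander, Remes and Koski (2022), henceforth CRK, proposed the criterion $\mathrm{SIC}_{\rm JSD}$, which adds a dimension penalty to the minimum Jensen–Shannon divergence (JSD) between the observed frequencies and a model. Their main result (Section 5.2) says that, for nested models, it is almost surely minimized for all large samples by the smallest model containing the true distribution. Their Section 5.3 states the analogue for a true distribution outside the models.

Both statements use the exact category probabilities. In applications CRK replace the exact minimum by the result of Bayesian optimization over simulated divergences, and their theory does not cover this step. Corander, Remes, Holopainen and Koski (2022) show that the simulated divergence converges at a fixed parameter value as the simulation size grows. This leaves open how much simulation model choice requires.

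Here we answer that question. Consistency alone can be had with any unbounded number of simulations, by ignoring most of the data. We therefore also require a rule to be *faithful*: with probability tending to one, uniformly over regular problems, the model it selects must minimize the exact criterion up to a vanishing fraction of the penalty for one parameter. For the penalty of CRK, Theorem 10 gives the following thresholds for the total number of simulated observations.

| | Faithful | Faithful and strongly consistent |
|---|---|---|
| True distribution in a model | order $n/\ln n$ | $\dfrac{n\ln\ln n}{\Delta\ln n}$, with sharp constant |
| True distribution possibly outside, smoothness $\beta>2$ | order $(n/\ln n)^{\beta/(\beta-1)}$ | order $(n/\ln n)^{\beta/(\beta-1)}\ln\ln n$ |

In the first row the rule uses $o(n)$ simulations, including the search of the parameter space. It needs less smoothness than the standing assumptions of CRK, and the submodels need not be nested. The theorem also gives the exact trade-off between the penalty and the number of simulations. The second row requires a nondegenerate best approximation, and Example 6 shows that the statement in Section 5.3 of CRK is false without a hypothesis of this kind.

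When the fit can be evaluated exactly, consistency of penalized criteria is well understood. See Hannan and Quinn (1979), Nishii (1988), Sin and White (1996), Gassiat and van Handel (2013), and recently Nguyen (2023) and Mendes (2026). Marin et al. (2014) characterize the consistency of Bayes factors based on summary statistics, without counting simulations. Simulations are counted in likelihood-free hypothesis testing (Gerber and Polyanskiy, 2022; Kumar et al., 2026), where each hypothesis is a single distribution and there is no parameter to fit. We know of no earlier sharp simulation threshold for strongly consistent choice between parametric simulators.

Several of our tools are borrowed. The variance factor $1+n/N$ for $N$ simulations is familiar from indirect inference (Gouriéroux et al., 1993). Multiscale search is standard in noisy optimization (Bartlett et al., 2019), and Belitser et al. (2012) follow a localization stage by a local polynomial fit. The exponent $\beta/(\beta-1)$ and the perturbation behind it come from Chen (1988) and Polyak and Tsybakov (1990). Iterated logarithm lower bounds for sequential tests go back to Farrell (1964), and we adapt the usual argument with disjoint events to two sources of samples.

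## 2. Simulator-based Models and Simulation Budgets

This section fixes the models, the regularity conditions and the way simulations are counted.

### 2.1 Categorical Models and the Exact Criterion

Let $\triangle$ be the simplex of probability vectors on $k$ categories. We identify each category with a unit vector in $\mathbb R^k$. The Euclidean norm is $|\cdot|$, and $\mathbb B(\theta,R)$ is a closed ball. With $\mathrm{KL}$ the Kullback–Leibler divergence, the JSD is
$$
D(u,v)=\tfrac12\mathrm{KL}\big(u,\tfrac{u+v}2\big)+\tfrac12\mathrm{KL}\big(v,\tfrac{u+v}2\big).
$$

Let $\Theta\subset\mathbb R^d$ be compact, with $1\le d<k$. The candidate models are given by nonempty compact sets $\Theta^{(1)},\dots,\Theta^{(L)}\subseteq\Theta$ with $\Theta^{(L)}=\Theta$. Their dimensions $d_l\in\{0,\dots,d\}$ are not all equal, and $\Delta$ is the smallest positive difference between two of them. The family is *coordinate-nested* if $0$ is interior to $\Theta$, $d_1<\dots<d_L=d$, and $\Theta^{(l)}=\Theta\cap(\mathbb R^{d_l}\times\{0\})$.

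A *problem* $\Pi$ consists of a continuous map $\mathbf p:\Theta\to\triangle$ and a true distribution $\mathbf p_o\in\triangle$. Both are unknown. The observations $Y_1,Y_2,\dots$ are i.i.d. from $\mathbf p_o$, and $\widehat{\mathbf p}_n=n^{-1}\sum_{s\le n}Y_s$. The exact criterion is
$$
S_n(l)=2n\min_{\theta\in\Theta^{(l)}}D(\widehat{\mathbf p}_n,\mathbf p(\theta))+d_lc_n. \tag{1}
$$
The choice $c_n=\frac12\ln(n/8\pi)$ gives $\mathrm{SIC}_{\rm JSD}$. We write $\lambda_n=c_n/(2n)$, and $N_n$ will denote the number of simulations allowed.

### 2.2 Assumptions

**Assumption 1.** The penalty $c_n$ tends to infinity and is slowly varying. The integers $N_n\ge0$ are nondecreasing and regularly varying with some index $\rho>0$. That is, $c_{\lfloor yn\rfloor}/c_n\to1$ and $N_{\lfloor yn\rfloor}/N_n\to y^\rho$ for every $y>0$.

This assumption holds throughout. We use its standard consequences (Bingham et al., 1987, Ch. 1): the limits are locally uniform in $y$, $c_n=n^{o(1)}$, $N_n=n^{\rho+o(1)}$, and
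$$
N_m/N_n\le2(m/n)^{\rho/2}\qquad\text{for all large } m\le n. \tag{2}
$$

**Definition 2.** Let $\beta>1$, $r=\lceil\beta\rceil-1$ and $K\ge1$. A problem belongs to $\mathcal C_\beta(K)$ if there is a point $\theta_o$ such that the following hold for all $\theta\in\Theta$, with $x=x(\theta)=|\theta-\theta_o|$ and $\mathbf q_o=\mathbf p(\theta_o)$.

- **(A1)** $\mathbb B(\theta_o,1/K)\subseteq\Theta$, and all coordinates of $\mathbf p_o$ and $\mathbf p(\theta)$ are at least $1/K$.
- **(A2)** $|\mathbf p(\theta)-\mathbf q_o|\le Kx$, and $|\mathbf p(\theta)-T(\theta)|\le Kx^\beta$ for a fixed polynomial map $T$ of degree at most $r$.
- **(A3)** $x^2/K\le D(\mathbf p_o,\mathbf p(\theta))-D(\mathbf p_o,\mathbf q_o)\le Kx^2$.

The subclass of well-specified problems, those with $\mathbf q_o=\mathbf p_o$, is $\mathcal W_\beta(K)$. An index $l$ is *correct* if $\theta_o\in\Theta^{(l)}$ and $d_l$ is minimal subject to this.

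The conditions of Birch (1964), as used in Section 2.3 of CRK, put a well-specified problem in some $\mathcal W_2(K)$. Positivity and an interior true parameter give (A1), and the second-order expansion gives (A2). The rank and identifiability conditions give $|\mathbf p(\theta)-\mathbf p_o|\asymp x$, which implies (A3) by Lemma 4(a) below. For a twice continuously differentiable misspecified model, (A3) says that the best approximation is unique and has a positive definite Hessian.

We treat two settings in parallel:

- **(W)** $\mathcal G(K)=\mathcal W_\beta(K)$ with $\beta>1$, and $\alpha=1$.
- **(M)** $\mathcal G(K)=\mathcal C_\beta(K)$ with $\beta>2$, and $\alpha=\beta/(\beta-1)$.

The misfit $\delta=|\mathbf p_o-\mathbf q_o|$ is zero in (W) and at most $2$ in (M). Constants $C$ may change from line to line. These constants, deterministic $o(\cdot)$ terms and deterministic thresholds for "large $n$" are uniform over $\mathcal G(K)$.

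### 2.3 Likelihood-free Rules

A *call* at $\theta\in\Theta$ returns one draw from $\mathbf p(\theta)$, generated with fresh randomness. A *rule* receives the observations one at a time. After $Y_n$ it may make calls, and then it outputs an index $\widehat l_n$. Every action may depend on all earlier observations and calls and on independent randomization. The rule has *budget* $(N_n)$ if, for every $n$, it makes at most $N_n$ calls in total before it outputs $\widehat l_n$.

**Definition 3.** A rule is *strongly consistent* if, for every $K$ and every $\Pi\in\mathcal G(K)$, almost surely $\widehat l_n$ is correct for all large $n$. It is *faithful* if, for every $K$ and every $\eta>0$,
$$
\sup_{\Pi\in\mathcal G(K)}\mathbb P_\Pi\Big(S_n(\widehat l_n)>\min_lS_n(l)+\eta c_n\Big)\to0 .
$$

In particular, a faithful rule must detect the departures from a submodel, of order $\sqrt{c_n/n}$, that the exact criterion detects with a margin $\eta c_n$.

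## 3. Local Bounds for the Jensen–Shannon Divergence

In this section we collect the estimates for $D$ that are used later, and we show why (A3) is imposed. Let $\triangle_K$ be the set of probability vectors whose coordinates are all at least $1/(2K)$, and put $\|y\|_w^2=\sum_iy_i^2/w_i$.

**Lemma 4.** *Let $u,u',v,v',w\in\triangle_K$.*

*(a) $|u-v|^2/C\le D(u,v)\le C|u-v|^2$. Moreover, $D(u,v)=(\frac18+o(1))\|u-v\|_w^2$ as $u,v\to w$.*

*(b) $|D(u,v')-D(u,v)|\le C|v'-v|\,(|u-v|+|v'-v|)$.*

*(c) If also $v+y,\,v'+y\in\triangle_K$, then*
$$
\big|D(u',v'+y)-D(u',v')-D(u,v+y)+D(u,v)\big|\le C|y|\,(|u'-u|+|v'-v|).
$$

*Proof.* The gradient of $D$ in $v$ has coordinates $\frac12\ln\frac{2v_i}{u_i+v_i}$. It vanishes at $v=u$ and is Lipschitz in $(u,v)$ on the convex set $\triangle_K\times\triangle_K$. Integrating it along segments gives (b) and (c). The Hessian in $v$ is diagonal with entries $u_i/(2v_i(u_i+v_i))$. These are bounded above and away from zero, and they tend to $1/(4w_i)$ as $u,v\to w$. Taylor's formula at $v=u$ gives (a). ∎

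Put $z_n=|\widehat{\mathbf p}_n-\mathbf p_o|$, so that $\mathbb Ez_n^2\le1/n$, and let
$$
F_n(\theta)=D(\widehat{\mathbf p}_n,\mathbf p(\theta))-D(\widehat{\mathbf p}_n,\mathbf q_o).
$$

**Lemma 5.** *Let $\Pi\in\mathcal G(K)$. If $z_n\le1/(2K)$, then for all $\theta\in\Theta$,*
$$
x^2/(2K)-Cz_n^2\le F_n(\theta)\le C(x^2+z_n^2). \tag{3}
$$
*Consequently a faithful rule selects a correct index with probability tending to one.*

*Proof.* By Lemma 4(c) and (A2), $F_n(\theta)$ differs from the middle expression in (A3) by at most $Cxz_n$. This gives (3).

Now subtract $2nD(\widehat{\mathbf p}_n,\mathbf q_o)$ from all scores. A correct index $l_o$ then scores at most $d_{l_o}c_n$. An incorrect index with $\theta_o\in\Theta^{(l)}$ scores at least $(d_{l_o}+\Delta)c_n-Cnz_n^2$. Any other index scores at least $n\operatorname{dist}(\theta_o,\Theta^{(l)})^2/K-Cnz_n^2$. Since $nz_n^2=O_P(1)$, $c_n\to\infty$ and $c_n=o(n)$, the claim follows. ∎

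**Example 6.** Let $k=3$, let $\mathbf p_o=\mathbf u$ be uniform, and put
$$
\mathbf p(\theta)=\mathbf u+\sigma\{\theta(1,-1,0)+(1-\theta^2)(1,1,-2)\},\qquad\theta\in[-2,2].
$$
For small $\sigma>0$ this model is positive, smooth and injective, has a nonzero derivative, and does not contain $\mathbf u$. The function $D(\mathbf u,\mathbf p(\theta))$ is even. As $\sigma\to0$ it equals $(\frac38+o(1))\sigma^2\{2\theta^2+6(1-\theta^2)^2\}$. Comparing $\theta=0,1,2$ shows that for small $\sigma$ it has minimizers $\pm\theta_*$ with $0<\theta_*<2$.

Take $\Theta^{(1)}=\{\theta_*\}$ and $\Theta^{(2)}=[-2,2]$. The first model attains the minimum divergence, so Section 5.3 of CRK asserts that almost surely $S_n(1)\le S_n(2)$ for large $n$. However,
$$
S_n(1)-S_n(2)\ge2nG(\widehat{\mathbf p}_n)-c_n,\qquad G(v)=D(v,\mathbf p(\theta_*))-D(v,\mathbf p(-\theta_*)).
$$
Here $G(\mathbf u)=0$, and the derivative of $G$ at $\mathbf u$ along $(1,-1,0)$ is $\ln\frac{1/3+p_2(\theta_*)}{1/3+p_1(\theta_*)}\ne0$. Thus $\sqrt n\,G(\widehat{\mathbf p}_n)$ has a nondegenerate centered normal limit, and $\liminf\mathbb P(S_n(2)<S_n(1))\ge1/2$. This is the fluctuation of order $\sqrt n$ that Vuong (1989) and Sin and White (1996) describe for tied non-nested models.

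## 4. A Likelihood-free Version of the JSD-Razor

We now construct the rule. It locates $\theta_o$ roughly, fits a polynomial to the simulator near that point, and spends most of its budget on the constant term of the polynomial. The last step produces the sharp constant.

### 4.1 Outline and Division of the Budget

In this section we assume that $\rho=\alpha$ and $N_n\lambda_n^\alpha\to\infty$. *Epoch* $j$ consists of the times $2^j\le n<2^{j+1}$, and in Sections 4 and 5.2 the letter $j$ denotes the epoch of $n$. Fix $\varepsilon\in(0,1)$ and put
$$
B_j=\big\lfloor\tfrac\varepsilon2(N_{2^j}-N_{2^{j-1}})\big\rfloor,\qquad M_n=\lfloor(1-\varepsilon)N_n\rfloor .
$$
Steps One and Two are performed at the start of each epoch, and each uses at most $B_j$ calls. Step Three uses $M_n$ calls in total up to time $n$. By telescoping, the rule has budget $(N_n)$. Note that $B_j\asymp N_n=n^{\alpha+o(1)}$.

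Choose numbers $\mu_j\to\infty$ with $\mu_j\le\ln j$. In setting (W) take $\mu_j=\ln j$. In setting (M) require that $\mu_j=o(N_{2^j}\lambda_{2^j}^\alpha)$. Put
$$
h_j=(\mu_j/B_j)^{1/(2\beta)},\qquad\gamma_j=h_j^{\beta-1},\qquad
\tau=\begin{cases}1/2&\text{in (W)},\\ \alpha/4&\text{in (M)}.\end{cases}
$$
Then in both settings
$$
h_j=n^{-\alpha/(2\beta)+o(1)},\qquad\frac{\alpha}{2\beta}<\tau\le\frac12,\qquad\gamma_j\delta=o(\sqrt{\lambda_n}). \tag{4}
$$
The last relation holds in (M) because there $\gamma_j=(\mu_j/B_j)^{1/(2\alpha)}=o(\sqrt{\lambda_n})$.

In finitely many initial epochs some sample size below may be zero. Until these have passed, the rule outputs $L$ and makes the calls of Step Three at an arbitrary point.

We shall use Hoeffding's inequality in the following form. The frequency vector $\widehat{\mathbf q}$ of $b$ independent draws from $\mathbf q$ satisfies
$$
\mathbb P\big(|\widehat{\mathbf q}-\mathbf q|>\sqrt{ky/b}\,\big)\le2ke^{-2y}. \tag{5}
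$$

### 4.2 Step One: Localization

Let $R_s=2^{-s}\operatorname{diam}\Theta$ and $b_j=\lfloor B_j/(j(3j)^d)\rfloor$, and start from any $\vartheta_0\in\Theta$. For $s=0,\dots,j-1$, do the following.

1. Choose a maximal $(R_s/j)$-separated subset $G_s$ of $\Theta\cap\mathbb B(\vartheta_s,R_s)$. By comparison of volumes it has at most $(3j)^d$ points.
2. Make $b_j$ calls at each $\theta\in G_s$, obtaining frequencies $\widehat{\mathbf q}(\theta)$.
3. Let $\vartheta_{s+1}$ minimize $D(\widehat{\mathbf p}_{2^j},\widehat{\mathbf q}(\theta))$ over $G_s$.

The result is $\widetilde\theta_j=\vartheta_j$.

**Lemma 7.** *There are numbers $\omega_j=2^{-j(\tau+o(1))}$ such that $\mathbb P(|\widetilde\theta_j-\theta_o|>\omega_j)\le C2^{-j}$ for all problems in $\mathcal G(K)$.*

*Proof.* It suffices to consider large $j$. Put $z=\sqrt{kj/2^j}$ and $\nu=\sqrt{kj/b_j}$. Apply (5) to the data and, conditionally on the past, to each batch of calls. Outside an event of probability at most $2k(1+j(3j)^d)e^{-2j}\le C2^{-j}$, we have $z_{2^j}\le z$ and every batch has error at most $\nu$. We work on this good event.

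Let $w=z+\nu$ in (W) and $w=z+\sqrt\nu$ in (M). In both cases $w=2^{-j(\tau+o(1))}$. By Lemma 4(b), replacing $\mathbf p(\theta)$ by $\widehat{\mathbf q}(\theta)$ changes its divergence from $\widehat{\mathbf p}_{2^j}$ by at most
$$
C\nu(z+\delta+x+\nu)\le x^2/(4K)+Cw^2 .
$$
Together with (3), this gives for $\theta\in G_s$
$$
x^2/(4K)-Cw^2\le D(\widehat{\mathbf p}_{2^j},\widehat{\mathbf q}(\theta))-D(\widehat{\mathbf p}_{2^j},\mathbf q_o)\le C(x^2+w^2).
$$

Suppose that $x(\vartheta_s)\le R_s$, as is true for $s=0$. Then $G_s$ contains a point with $x\le R_s/j$. Hence $x(\vartheta_{s+1})\le C_1(R_s/j+w)$ for a constant $C_1$. If $j\ge4C_1$ and $R_s\ge4C_1w$, this is at most $R_{s+1}$.

Let $s$ be the first index with $R_s<4C_1w$, or $s=j$ if there is no earlier one. By induction $x(\vartheta_s)\le R_s$. The remaining moves have total length at most $2R_s$. We may therefore take $\omega_j=3\max(4C_1w,R_j)$. ∎

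### 4.3 Step Two: Interpolation

Let $U_j=\widetilde\theta_j+[-h_j,h_j]^d$. If $U_j\not\subseteq\Theta$, skip this step and output $L$ throughout the epoch. Otherwise take the product grid in $U_j$ with $r+1$ equally spaced points on each axis, and make $\lfloor B_j/(r+1)^d\rfloor$ calls at each node. Let $\widetilde T_j$ be the polynomial map, of degree at most $r$ in each variable, that interpolates the resulting frequencies. Its coordinates sum to one identically.

### 4.4 Step Three: Centering

After each observation $Y_n$, and after Steps One and Two if $n=2^j$, make calls at $\widetilde\theta_j$ until the total number of these *centering calls* is $M_n$. This is done even if Step Two was skipped. Let $\phi_t$ be the location of the $t$-th centering call and $X_t$ its outcome.

Put $n'=\lfloor n/\ln n\rfloor$, so that $M_{n'}=o(M_n)$ by (2). Write $\operatorname{av}_t$ for the average over $M_{n'}<t\le M_n$, and define
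$$
\widetilde{\mathbf p}_n(\theta)=\widetilde T_j(\theta)+\operatorname{av}_t\{X_t-\widetilde T_j(\phi_t)\}.
$$
If $\widetilde{\mathbf p}_n(U_j)\not\subseteq\triangle$, output $L$. Otherwise output a minimizer $\widehat l_n$ of
$$
\widetilde S_n(l)=2n\min_{\theta\in\Theta^{(l)}\cap U_j}D(\widehat{\mathbf p}_n,\widetilde{\mathbf p}_n(\theta))+d_lc_n,\qquad\min\emptyset=\infty. \tag{6}
$$
The rule does not use $K$. Its main simulation error is the martingale average
$$
\bar\zeta_n=\operatorname{av}_t\{X_t-\mathbf p(\phi_t)\}.
$$

**Lemma 8.** *There are events $E_j$ with $\mathbb P(E_j^c)\le C(2^{-j/2}+e^{-2\mu_j})$ on which the following holds, for large $j$ and all $n$ in epoch $j$. We have $\mathbb B(\theta_o,h_j/2)\subseteq U_j\subseteq\Theta$, and for $\theta\in U_j$,*
$$
\widetilde{\mathbf p}_n(\theta)=\mathbf p(\theta)+a_n+e_j(\theta),\qquad|e_j(\theta)|\le C\gamma_jx,\qquad|a_n-\bar\zeta_n|=o(n^{-1/2}),
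$$
*where $a_n$ does not depend on $\theta$.*

*Proof.* For large $j$, all calls in the average were made in epochs $i\in[j-\sqrt j,j]$. Let $E_j$ be the event that $|\widetilde\theta_i-\theta_o|\le\omega_i$ for all these $i$, and that every batch in Step Two of epoch $j$ is within the error level of (5) with $y=\mu_j$. That level is at most $Ch_j^\beta$. Lemma 7 and (5) give the probability bound.

The largest of these $\omega_i$ is $n^{-\tau+o(1)}$, which is $o(h_j)$ by (4). So on $E_j$ the two inclusions hold, and all $\phi_t$ in the average lie in $U_j$.

By (A2), the polynomial $P=\widetilde T_j-T$ has norm at most $Ch_j^\beta$ at the nodes. Rescale $U_j$ to $[-1,1]^d$. The maximum over the nodes is a norm on the finite-dimensional space of polynomials of degree at most $r$ in each variable. By equivalence of norms, $P$ has Lipschitz constant at most $C\gamma_j$ on $U_j$. Therefore
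$$
e_j(\theta):=P(\theta)-P(\theta_o)+T(\theta)-\mathbf p(\theta)
$$
satisfies $|e_j(\theta)|\le C\gamma_jx+Kx^\beta\le C\gamma_jx$ on $U_j$.

Since $\widetilde T_j=\mathbf p+e_j+P(\theta_o)$, the representation holds with $a_n=\bar\zeta_n-\operatorname{av}_te_j(\phi_t)$. The last average has norm at most $\gamma_jn^{-\tau+o(1)}$. In (W), $\tau=1/2$ and $\gamma_j$ decays as a power of $n$. In (M), $\gamma_j\le n^{-1/2+o(1)}$ and $\tau>0$. In both cases the product is $o(n^{-1/2})$. ∎

The next lemma compares $F_n$ with its simulated counterpart
$$
\widetilde F_n(\theta)=D(\widehat{\mathbf p}_n,\widetilde{\mathbf p}_n(\theta))-D(\widehat{\mathbf p}_n,\mathbf q_o+a_n).
$$
Both functions vanish at $\theta_o$.

**Lemma 9.** *Let $n$ be large, and suppose that $E_j$ occurs and $z_n,|a_n|\le1/(4K)$. Then $\widetilde{\mathbf p}_n(U_j)\subseteq\triangle_K$. Moreover, with*
$$
\eta_n=C\Big\{\gamma_j+\frac{|a_n|+\gamma_j\delta+z_n}{\sqrt{\lambda_n}}+\frac{z_n^2}{\lambda_n}\Big\},
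$$
*we have*
$$
F_n\ge x^2/(2K)-\eta_n\lambda_n\ \text{ on }\Theta,\qquad|\widetilde F_n-F_n|\le\eta_n(x^2+\lambda_n)\ \text{ on }U_j. \tag{7}
$$

*Proof.* The coordinates of $a_n$ and of $e_j(\theta)$ sum to zero, and $e_j\to0$ uniformly on $U_j$. Hence $\mathbf p(\theta)+a_n$ and $\widetilde{\mathbf p}_n(\theta)$ lie in $\triangle_K$. The first inequality in (7) follows from (3).

For the second, remove $e_j(\theta)$ by Lemma 4(b). Then remove $a_n$ by Lemma 4(c), with $y=\mathbf p(\theta)-\mathbf q_o$. This gives
$$
|\widetilde F_n-F_n|\le C\gamma_jx\,(z_n+\delta+x+|a_n|)+Cx|a_n| .
$$
It remains to use $2x\le(x^2+\lambda_n)/\sqrt{\lambda_n}$. ∎

## 5. Consistency and the Minimal Budget

In this section we state the main result. We prove its positive parts for the rule (6) and its negative parts for arbitrary rules.

### 5.1 The Main Result

**Theorem 10.** *Let Assumption 1 hold. For the impossibility statements, assume that the family is coordinate-nested and, in setting (M), that $d\le k-2$.*

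*(i) In setting (W), put*
$$
\kappa_n=\frac{2\Delta\,c_n}{(1+n/N_n)\ln\ln n}.
$$
*If $\liminf\kappa_n>1$, some rule with budget $(N_n)$ is faithful and strongly consistent. If $\limsup\kappa_n<1$, no such rule exists.*

*(ii) In setting (M), suppose that $c_n/\ln\ln n\to\infty$, and put*
$$
\kappa_n'=\frac{N_n}{(n/c_n)^{\beta/(\beta-1)}\ln\ln n}.
$$
*If $\kappa_n'\to\infty$, some rule with budget $(N_n)$ is faithful and strongly consistent. If $\kappa_n'$ is bounded, no such rule exists.*

*(iii) In either setting, a faithful rule with budget $(N_n)$ exists if and only if $N_n/(n/c_n)^\alpha\to\infty$.*

For $\mathrm{SIC}_{\rm JSD}$ we have $2c_n\sim\ln n$. Then $N_n\sim\kappa\,n\ln\ln n/(\Delta\ln n)$ gives $\kappa_n\to\kappa$, and the table in Section 1 follows.

If $N_n/n\to\infty$, the condition in (i) becomes $\liminf2\Delta c_n/\ln\ln n>1$. This is a condition of Hannan–Quinn type, and it also suffices for the exact criterion. Indeed, Lemma 4(a) and the classical law of the iterated logarithm give
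$$
2nD(\widehat{\mathbf p}_n,\mathbf p_o)\le(\tfrac12+o(1))\ln\ln n<\Delta c_n
$$
eventually, almost surely. This excludes all models of excessive dimension, while models that miss $\mathbf p_o$ have scores of order $n$. The well-specified result of CRK thus corresponds to an unlimited budget and one particular penalty.

### 5.2 Faithfulness and Consistency of the Rule

Each positive hypothesis in Theorem 10 implies $N_n\lambda_n^\alpha\to\infty$, and hence $\rho\ge\alpha$. If $\rho>\alpha$, replace $N_n$ by the smaller budget $\min(N_n,\lceil n^\alpha\ln(n+1)\rceil)$. It satisfies the same hypothesis and has index $\alpha$. So Section 4 applies.

**Faithfulness.** Consider an arbitrary sequence of problems in $\mathcal G(K)$, one for each $n$. We have $\mathbb P(E_j)\to1$ and $\mathbb Ez_n^2\le1/n=o(\lambda_n)$. By orthogonality of martingale differences,
$$
\mathbb E|\bar\zeta_n|^2\le1/(M_n-M_{n'})=o(\lambda_n).
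$$
By Lemma 8 and (4), Lemma 9 therefore applies with probability tending to one, and $\eta_n\to0$ in probability. We may assume that $\eta_n\le1/(4K)$. Then (7) gives
$$
\widetilde F_n\ge x^2/(4K)-2\eta_n\lambda_n\quad\text{on }U_j. \tag{8}
$$

By (6), there is a $\widehat\theta$ such that $(\widehat l_n,\widehat\theta)$ minimizes $\widetilde F_n(\theta)+d_l\lambda_n$ subject to $\theta\in\Theta^{(l)}\cap U_j$. Let $(l^\dagger,\theta^\dagger)$ minimize $F_n(\theta)+d_l\lambda_n$ subject to $\theta\in\Theta^{(l)}$. Comparison with $(L,\theta_o)$ shows that $\widetilde F_n(\widehat\theta)$ and $F_n(\theta^\dagger)$ are at most $d\lambda_n$. By (7) and (8), $x^2\le C\lambda_n$ at both points.

Since $\sqrt{\lambda_n}=o(h_j)$ by (4), it follows that $\theta^\dagger\in U_j$. Applying (7) at both points gives
$$
F_n(\widehat\theta)+d_{\widehat l_n}\lambda_n\le F_n(\theta^\dagger)+d_{l^\dagger}\lambda_n+C\eta_n\lambda_n .
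$$
Multiplying by $2n$, we obtain $S_n(\widehat l_n)\le\min_lS_n(l)+C\eta_nc_n$. The sequence of problems was arbitrary, so the rule is faithful. This proves the positive part of (iii).

**Strong consistency.** Under the positive hypothesis of (i) or (ii) we may take $\mu_j=\ln j$. In (i), choose $\varepsilon$ so that $(1-\varepsilon)\liminf\kappa_n>1$. Fix a problem.

By the Borel–Cantelli lemma, almost surely $E_j$ occurs for all large $j$. Hence $\phi_t\to\theta_o$, and the cubes $U_j$ shrink to $\theta_o$. Lemma A.1 in the appendix gives $z_n\to0$ and $a_n\to0$, so Lemma 9 applies for all large $n$.

A model that does not contain $\theta_o$ eventually misses $U_j$ and has an infinite score. For a correct model, the minimum of $\widetilde F_n$ is at most $\widetilde F_n(\theta_o)=0$. Every remaining model has a dimension larger by at least $\Delta$. It therefore suffices to prove that, almost surely,
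$$
\inf_{U_j}\widetilde F_n>-\Delta\lambda_n\quad\text{for all large }n. \tag{9}
$$

In setting (M), eventually $M_n\ge n$. By Lemmas 8 and A.1, both $z_n$ and $|a_n|$ are then $O(\sqrt{\ln\ln n/n})=o(\sqrt{\lambda_n})$. So $\eta_n\to0$ almost surely, and (8) implies (9).

In setting (W), nonnegativity of $D$ gives $\widetilde F_n\ge-D(\widehat{\mathbf p}_n,\mathbf p_o+a_n)$. By Lemmas 4(a), 8 and A.1,
$$
D(\widehat{\mathbf p}_n,\mathbf p_o+a_n)\le\Big(\frac14+o(1)\Big)\Big(\frac1n+\frac1{M_n}\Big)\ln\ln n\le\frac{1+o(1)}{(1-\varepsilon)\kappa_n}\,\Delta\lambda_n .
$$
This proves (9), and with it the positive parts of (i) and (ii). ∎

### 5.3 A Change of Measure

Both lower bounds rest on the following lemma. Superscripts distinguish the problems being compared.

**Lemma 11.** *Let $\Pi_0$ and $\Pi_n$, for large $n$, be problems whose category probabilities are all at least $1/K$. Denote their laws by $\mathbb P_0$ and $\mathbb P_n$, and put*
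$$
I_n=n\,\mathrm{KL}(\mathbf p_o^n,\mathbf p_o^0)+N_n\sup_{\theta\in\Theta}\mathrm{KL}(\mathbf p^n(\theta),\mathbf p^0(\theta)).
$$
*Suppose that a rule with budget $(N_n)$ satisfies $\mathbb P_n(\widehat l_n=l)\to0$.*

*(a) If $\mathbb P_0(\widehat l_n=l)\to1$, then $I_n\to\infty$.*

*(b) If $\mathbb P_0(\widehat l_n=l\text{ for all large }n)=1$, then $\limsup I_n/\ln\ln n\ge1$.*

*Proof.* Let $\mathcal F_n$ be the history up to and including the output $\widehat l_n$. The rule acts in the same way under both laws. So the log-likelihood ratio of $\mathbb P_n$ to $\mathbb P_0$ on $\mathcal F_n$ is a sum with one term for each observation and each call.

Under $\mathbb P_n$ and given the past, a term has the form $\ln(u_i/v_i)$ with $i$ drawn from $u$. Its mean is $\mathrm{KL}(u,v)$. Its second moment is at most $K^2|u-v|^2\le2K^2\mathrm{KL}(u,v)$, by Pinsker's inequality. Thus the conditional means sum to at most $I_n$, and the remaining martingale has variance at most $2K^2I_n$. By Chebyshev's inequality, for $A\in\mathcal F_n$ and $y>0$,
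$$
\mathbb P_0(A)\ge e^{-I_n-y}\big\{\mathbb P_n(A)-2K^2I_n/y^2\big\}. \tag{10}
$$

(a) If $I_n$ were bounded along a subsequence, then (10) with $A=\{\widehat l_n\ne l\}$ and a large fixed $y$ would contradict the hypothesis.

(b) Suppose the conclusion fails, and put $m_i=i!$. Since $\ln\ln m_i\sim\ln i$, there is an $\eta>0$ such that $I_{m_i}\le(1-2\eta)\ln i$ for large $i$. Choose $i_0$ with
$$
\mathbb P_0(\widehat l_{m_i}=l\text{ for all }i\ge i_0)\ge3/4 .
$$
For $i>i_0$, let
$$
A_i'=\{\widehat l_{m_s}=l\text{ for }i_0\le s<i\},\qquad A_i=A_i'\cap\{\widehat l_{m_i}\ne l\}.
$$
The events $A_i$ are disjoint, and $A_i'\in\mathcal F_{m_{i-1}}$.

By (2), the Kullback–Leibler divergence of $\mathbb P_{m_i}$ from $\mathbb P_0$ on $\mathcal F_{m_{i-1}}$ is at most $I_{m_i}\max(i^{-1},2i^{-\rho/2})$, which tends to zero. By Pinsker's inequality, $\mathbb P_{m_i}(A_i')\ge3/4-o(1)$. Since $\mathbb P_{m_i}(\widehat l_{m_i}=l)\to0$, also $\mathbb P_{m_i}(A_i)\ge3/4-o(1)$.

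Now (10) with $y=\eta\ln i$ gives $\mathbb P_0(A_i)\ge\frac12i^{-1+\eta}$ for large $i$. These probabilities have an infinite sum, which is impossible for disjoint events. ∎

For the next two subsections, fix a faithful rule with budget $(N_n)$. Choose $l$ with $d_{l+1}-d_l=\Delta$. Choose an interior point $\theta_o$ of $\Theta$ that lies in $\Theta^{(l)}$ and in no smaller model. Let $\mathbf e$ be the $(d_l+1)$-th unit vector of $\mathbb R^d$, and let $\mathbf u\in\triangle$ be uniform.

In both constructions $l$ will be the only correct index for $\Pi_0$. The hypothesis of Lemma 11(a) then holds by Lemma 5. That of Lemma 11(b) holds if the rule is strongly consistent.

### 5.4 The Lower Bound when a Model Contains the True Distribution

Let $A$ be a linear map from $\mathbb R^d$ to the vectors with coordinate sum zero, such that $\|A\theta\|_{\mathbf u}=|\theta|$. Fix $\eta\in(0,1)$, and define $\Pi_0$ by
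$$
\mathbf p_o^0=\mathbf u,\qquad\mathbf p^0(\theta)=\mathbf u+\sigma A(\theta-\theta_o).
$$
Here $\sigma>0$ is so small that all coordinates exceed $1/((1+\eta)k)$ on $\Theta$.

To define $\Pi_n$, we move the data distribution and the simulator in opposite directions. With $s_n=\sqrt{8(1+\eta)\Delta\lambda_n}$, put
$$
\mathbf p_o^n=\mathbf u+\frac{N_n}{n+N_n}s_nA\mathbf e,\qquad\mathbf p^n(\theta)=\mathbf p^0(\theta)-\frac n{n+N_n}s_nA\mathbf e .
$$
Then
$$
\mathbf p_o^n-\mathbf p^n(\theta)=A\{s_n\mathbf e-\sigma(\theta-\theta_o)\}. \tag{11}
$$
For large $n$, the problem $\Pi_n$ is well specified, with true parameter $\theta_o+s_n\mathbf e/\sigma\in\Theta^{(l+1)}$. By Lemma 4(a), these problems and $\Pi_0$ lie in a single class $\mathcal W_\beta(K)$.

Under $\mathbb P_n$, the minimum divergence in model $l+1$ is $O_P(1/n)$. For $\theta\in\Theta^{(l)}$, the vector (11) has $\|\cdot\|_{\mathbf u}$-norm at least $s_n$, and $n^{-1/2}=o(s_n)$. The fitted distribution in model $l$ tends to $\mathbf u$ in probability, since it fits at least as well as $\mathbf p^n(\theta_o)$. By Lemma 4(a), the minimum divergence in model $l$ is therefore at least $(1-o_P(1))s_n^2/8$. It follows that
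$$
S_n(l)-S_n(l+1)\ge(\eta\Delta-o_P(1))c_n .
$$
Faithfulness now forces $\mathbb P_n(\widehat l_n=l)\to0$.

For large $n$, all probabilities in both problems are at least $1/((1+\eta)k)$. For such vectors, Taylor's formula gives $\mathrm{KL}(u,v)\le\frac{1+\eta}2\|u-v\|_{\mathbf u}^2$. Hence
$$
I_n\le\frac{1+\eta}2\,\frac{nN_n}{n+N_n}\,s_n^2=(1+\eta)^2\frac{2\Delta c_n}{1+n/N_n}=(1+\eta)^2\kappa_n\ln\ln n .
$$
Lemma 11(a) gives $N_nc_n/n\to\infty$. If the rule is strongly consistent, Lemma 11(b) gives $\limsup\kappa_n\ge(1+\eta)^{-2}$, and $\eta$ is arbitrary. This completes the proof of (i), and of (iii) in setting (W). ∎

### 5.5 The Lower Bound when the True Distribution Lies Outside the Models

Fix a positive probability vector $\mathbf p_o\ne\mathbf u$. It is the data distribution in all problems of this subsection. The gradient $g$ of $D(\mathbf p_o,\cdot)$ at $\mathbf u$ is not a constant vector. So there is a vector $w$ with coordinate sum zero and $\langle g,w\rangle=1$. Since $d\le k-2$, there is also an injective linear map $A$ on $\mathbb R^d$ whose values have coordinate sum zero and are orthogonal to $g$.

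Let $\overline\Theta$ be a closed ball containing $\Theta$. Scale $A$ so that all coordinates of
$$
\mathbf p^0(\theta)=\mathbf u+A(\theta-\theta_o)
$$
are at least $1/(2k)$ on $\overline\Theta$. The function $f_0=D(\mathbf p_o,\mathbf p^0(\cdot))$ has zero gradient at $\theta_o$. For some constant $C_0$, the eigenvalues of its Hessian lie in $[2/C_0,C_0/2]$ throughout $\overline\Theta$. This defines a problem $\Pi_0$ satisfying Definition 2.

Let $\psi(y)=\langle y,\mathbf e\rangle\chi(y)$, where $\chi$ is smooth, compactly supported and equal to one near zero. Fix $H\ge1$, and put
$$
\Gamma_n=2\sqrt{C_0\Delta\lambda_n},\qquad h=(\Gamma_n/H)^{1/(\beta-1)},\qquad
\mathbf p^n(\theta)=\mathbf p^0(\theta)+Hh^\beta\psi\Big(\frac{\theta-\theta_o}h\Big)w .
$$
Since $\beta>2$, the perturbation tends to zero in $C^2$. For large $n$, the Hessian of $f_n=D(\mathbf p_o,\mathbf p^n(\cdot))$ therefore has eigenvalues in $[1/C_0,C_0]$ on $\overline\Theta$. Moreover, $\mathbf p^n(\theta_o)=\mathbf u$ and $\nabla f_n(\theta_o)=\Gamma_n\mathbf e$.

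By strong convexity, the minimizer of $f_n$ is within $2C_0\Gamma_n$ of $\theta_o$. Hence (A1) and (A3) hold around that minimizer, uniformly for large $n$. The derivatives of order $r$ of the perturbation are Hölder continuous with exponent $\beta-r$ and constant at most $CH$, which gives (A2). Thus all $\Pi_n$ with large $n$ lie in a single class $\mathcal C_\beta(K)$, where $K$ depends on $H$.

The perturbation vanishes on $\Theta^{(l)}$. Applying (3) to $\Pi_0$ gives
$$
\min_{\theta\in\Theta^{(l)}}D(\widehat{\mathbf p}_n,\mathbf p^n(\theta))\ge D(\widehat{\mathbf p}_n,\mathbf u)-O_P(1/n).
$$
On the other hand, at $\theta'=\theta_o-\Gamma_n\mathbf e/C_0\in\Theta^{(l+1)}$ we have
$$
f_n(\theta')-f_n(\theta_o)\le-\Gamma_n^2/(2C_0)=-2\Delta\lambda_n .
$$
By Lemma 4(c), replacing $\mathbf p_o$ by $\widehat{\mathbf p}_n$ changes this difference by $O_P(\Gamma_n/\sqrt n)=o_P(\lambda_n)$. Therefore
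$$
S_n(l)-S_n(l+1)\ge(\Delta-o_P(1))c_n ,
$$
and faithfulness again forces $\mathbb P_n(\widehat l_n=l)\to0$.

Only the simulator has been changed. For large $n$, and with constants that do not depend on $H$,
$$
I_n\le CN_nH^2h^{2\beta}\le C'H^{2-2\alpha}N_n\lambda_n^\alpha .
$$
Lemma 11(a) gives $N_n\lambda_n^\alpha\to\infty$. If the rule is strongly consistent, Lemma 11(b) gives
$$
\limsup N_n\lambda_n^\alpha/\ln\ln n\ge H^{2\alpha-2}/C' .
$$
Since $\alpha>1$ and $H$ is arbitrary, $\kappa_n'$ is unbounded. This completes the proof of Theorem 10. ∎

## 6. Discussion and Conclusions

The JSD-Razor can be made likelihood-free without losing its strong consistency or its sensitivity. For well-specified models, the lower bound uses only affine simulators with a known slope. Searching the parameter space and learning the shape of a nonlinear simulator therefore add nothing to the leading term of the budget. Under misspecification, an error in the slope of the simulator is multiplied by the misfit, through the term $\gamma_j\delta$ in Lemma 9. This changes the exponent, and more simulations than observations are then needed.

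The results are asymptotic. We have not tested the rule numerically, and the logarithmic factors in Step One may matter at moderate sample sizes. The theorem does not decide the boundary case $\kappa_n\to1$, or the misspecified case with $\beta\le2$. It also leaves open non-identifiable parameters, simulators with dependent output, and rules that control the random seed of the simulator.

## Appendix A. An Iterated Logarithm Bound for Two Samples

We use the inequality of Freedman (1975). Let a martingale start at zero and have increments bounded by $b$. Then the probability that it reaches $y>0$ while its predictable quadratic variation is at most $v$ does not exceed $\exp\{-y^2/(2(v+by))\}$.

**Lemma A.1.** *Fix a problem in $\mathcal G(K)$ and run the rule of Section 4. Almost surely,*
$$
z_n=O\big(\sqrt{\ln\ln n/n}\big),\qquad|\bar\zeta_n|=O\big(\sqrt{\ln\ln n/M_n}\big).
$$
*If $\mathbf p(\phi_t)\to\mathbf p_o$ almost surely, then also*
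$$
\limsup_{n\to\infty}\frac{\|\widehat{\mathbf p}_n-\mathbf p_o-\bar\zeta_n\|_{\mathbf p_o}^2}{2(1/n+1/M_n)\ln\ln n}\le1\quad\text{almost surely}.
$$

*Proof.* For $w\in\mathbb R^k$ put
$$
Z_n=\sum_{s\le n}\langle w,Y_s-\mathbf p_o\rangle,\qquad Z_n'=\sum_{t\le M_n}\langle w,X_t-\mathbf p(\phi_t)\rangle .
$$
In chronological order, the summands of the two sums form one bounded martingale difference sequence. Suppose that their conditional variances have limit superior at most one, almost surely. We claim that for $(g,g')\in\{(1,0),(0,1),(1,1)\}$, almost surely
$$
\limsup_{n\to\infty}\frac{|gZ_n/n-g'Z_n'/M_n|}{\sqrt{2(g/n+g'/M_n)\ln\ln n}}\le1 . \tag{12}
$$

Fix $\eta\in(0,1)$, and let $m_i=\lceil(1+\eta)^i\rceil$ and $v_i=g/m_i+g'/M_{m_i}$. Give the two kinds of summands the weights $g/m_i$ and $-g'/M_{m_i}$, and stop at the end of time $m_i$. The resulting martingale has increments at most $Cv_i$. Almost surely, its predictable quadratic variation is at most $(1+\eta)v_i$ for all large $i$.

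At the level $y_i=(1+\eta)\sqrt{2v_i\ln i}$, which tends to zero, Freedman's bound is $i^{-1-\eta+o(1)}$. Apply it to both signs. By the Borel–Cantelli lemma, almost surely for all large $i$,
$$
\max_{n\le m_i}|gZ_n/m_i-g'Z_n'/M_{m_i}|\le y_i .
$$

For $m_{i-1}<n\le m_i$ we have $\ln i\sim\ln\ln n$ and $v_i\le g/n+g'/M_n$. For large $i$, both $m_i/n$ and $M_{m_i}/M_n$ lie in $[1,1+C\eta]$. Letting $\eta\downarrow0$ proves (12) in the first two cases. In the third case, changing the denominators from $m_i,M_{m_i}$ to $n,M_n$ costs at most $C\eta(|Z_n|/n+|Z_n'|/M_n)$. The first two cases bound this term, and letting $\eta\downarrow0$ again proves (12).

Coordinate vectors $w$ always satisfy the variance condition. Since $M_{n'}=o(M_n)$, the first two cases of (12) give the two order bounds in the lemma. They also give
$$
\bar\zeta_n=\frac1{M_n}\sum_{t\le M_n}\{X_t-\mathbf p(\phi_t)\}+o\big(\sqrt{\ln\ln n/M_n}\big).
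$$

If $\mathbf p(\phi_t)\to\mathbf p_o$, every $w$ with $\sum_ip_{o,i}w_i^2\le1$ satisfies the variance condition. The supremum of $\langle w,y\rangle$ over these $w$ is $\|y\|_{\mathbf p_o}$. By compactness, a finite set of them attains at least $(1-\eta)\|y\|_{\mathbf p_o}$ for every $y$. Apply the third case of (12) to this finite set and let $\eta\downarrow0$. ∎

## References

Bartlett, P. L., Gabillon, V. and Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *Algorithmic Learning Theory*. arXiv:1810.00997.

Belitser, E., Ghosal, S. and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Annals of Statistics* 40, 2850–2876.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

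Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics* 35, 817–824.

Chen, H. (1988). Lower rate of convergence for locating a maximum of a function. *Annals of Statistics* 16, 1330–1334.

Corander, J., Remes, U., Holopainen, I. and Koski, T. (2022). Nonparametric likelihood-free inference with Jensen–Shannon divergence for simulator-based models with categorical output. arXiv:2205.10890.

Corander, J., Remes, U. and Koski, T. (2022). Likelihood-free model choice for simulator-based models with the Jensen–Shannon divergence. arXiv:2206.04110.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35, 36–72.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory* 59, 1115–1128.

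Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics* 8, S85–S118.

Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. *Journal of the Royal Statistical Society B* 41, 190–195.

Kumar, G., Pote, Y. and Scarlett, J. (2026). Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798.

Marin, J.-M., Pillai, N. S., Robert, C. P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. *Journal of the Royal Statistical Society B* 76, 833–859.

Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Nguyen, H. D. (2023). PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649.

Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. *Journal of Multivariate Analysis* 27, 392–403.

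Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission* 26, 126–133.

Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. *Journal of Econometrics* 71, 207–225.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica* 57, 307–333.
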